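\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\obj}{\mathcal{J}}
\newcommand{\Eeff}{E_{\mathrm{eff}}}

\title{A Short Proof of the Tensor Network\\ Moral Graph Recovery Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the Exact Recovery theorem of Troyano Olivas, Fung, Brunner, Peev and Martin. The theorem says that every optimal zero-error fully connected tensor network with penalized bond corrections has the moral graph of the causal DAG as its effective graph. Our proof rests on one observation: a nonzero correction can always be shrunk without changing the output, by adjusting two unpenalized local tensors. Faithfulness is the only assumption needed, so positivity and the no-implicit-rerouting assumption can be dropped. The argument also shows that an optimal zero-error network exists if and only if the DAG has no edges. The theorem is therefore true as stated, but vacuous for every other DAG.
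\end{abstract}

\section{Introduction}
\label{sec:introduction}

Causal discovery asks what a joint distribution reveals about the directed acyclic graph (DAG) that generated it. One natural target is the moral graph, which joins each variable to its parents, its children and the other parents of its children.

The classical methods either test conditional independences \cite{spirtes} or optimize a score over graphs \cite{chickering}. Troyano Olivas et al.\ \cite{source} instead fit a \emph{fully connected tensor network} (FCTN) \cite{fctn} to the distribution. Each bond carries an all-ones matrix plus a penalized correction, and the bonds with nonzero correction form the \emph{effective graph}. Their main theorem identifies this graph with the moral graph at every zero-error optimum. Their proof, the only earlier one we know of, treats the two inclusions separately. It uses conditional mutual information, a construction that reroutes a bond through a third site, the cost of that construction, and a three-case analysis of the contraction. Both inclusions depend on an assumption that excludes ``implicit rerouting''.

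We replace these steps with two observations:
\begin{itemize}
    \item Shrinking a correction slightly does not lower the rank of its bond matrix, so the two adjacent local tensors can undo the change at no cost. Hence all corrections vanish at an optimum (Lemma~\ref{lem:shrinking}).
    \item A network without corrections represents independent variables, and these are faithful only to the DAG without edges (Lemma~\ref{lem:empty}).
\end{itemize}
The first combines two known ideas: the gauge freedom of tensor networks \cite{evenbly}, and the degeneracy of factorization problems in which some factor goes unpenalized \cite{cohen,roald}.

Theorem~\ref{th:exact} obtains the full conclusion of \cite{source} from fewer hypotheses, using only elementary linear algebra. It also changes how that conclusion should be read. Whenever the hypotheses hold, the two graphs agree because both are empty.

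Sections~\ref{sec:problem}--\ref{sec:objective} fix the setting. Sections~\ref{sec:theory} and~\ref{sec:tn} prove one lemma each, and Section~\ref{sec:exact} deduces the theorem. Sections~\ref{sec:approx}--\ref{sec:conclusions}, which the proof does not need, treat nonzero error, scope and related work.

\section{Problem Statement}
\label{sec:problem}

Consider variables $V=\{V_1,\dots,V_m\}$, where $V_i$ takes values $s_i\in\{1,\dots,d_i\}$. Write $p$ for their joint distribution and $G$ for a DAG on $V$. The Exact Recovery theorem \cite[Section~7]{source} assumes that $p$ is positive and faithful to $G$, and that the network admits no implicit rerouting. It concludes that every optimal FCTN with zero reconstruction error has the moral graph of $G$ as its effective graph. We prove this for all $m$, all state-space sizes, all bond dimensions and all positive penalty weights. The model below is that of \cite{source}.

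\section{Definitions}
\label{sec:definitions}

\subsection{Graphical Structure and d-Separation}

The \emph{moral graph} $G^m=(V,E^m)$ joins two nodes if they are adjacent in $G$ or have a common child. An interior node of a trail is a \emph{collider} if both of its edges on the trail point into it. A set $Z$ \emph{blocks} the trail if some interior non-collider lies in $Z$, or if some collider lies outside $Z$ together with all its descendants. It \emph{d-separates} $X$ from $Y$ if it blocks all trails between them. A single edge has no interior node, so adjacent nodes are never d-separated.

\subsection{Bond Matrices and the Effective Graph}

Fix integers $r,K\geq1$, and let $J$ be the $r\times r$ all-ones matrix. An FCTN $\theta$ consists of a local tensor $N^{[i]}\in\mathbb{R}^{d_i\times r\times\cdots\times r}$ with $m-1$ bond indices for each site $i$, and factors $U_{ij},V_{ij}\in\mathbb{R}^{r\times K}$ for each pair $i<j$. Its \emph{corrections} and \emph{bond matrices} are
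\[
    C_{ij}=U_{ij}V_{ij}^\top,\qquad B_{ij}=J+C_{ij}.
\]
Its output is the tensor
\begin{equation}
\label{eq:ansatz}
    TN_\theta(s_1,\dots,s_m)=\sum_{\alpha}\;\prod_{i=1}^m N^{[i]}\bigl(s_i,(\alpha_{ij})_{j\neq i}\bigr)\prod_{i<j}B_{ij}(\alpha_{ij},\alpha_{ji}),
\end{equation}
where there is one summation index $\alpha_{ij}\in\{1,\dots,r\}$ for each ordered pair $i\neq j$.

\begin{definition}[Effective Graph]
The \textbf{effective graph} of $\theta$ has vertex set $V$ and edge set
\[
    \Eeff(\theta)=\bigl\{\{V_i,V_j\}:C_{ij}\neq0\bigr\}.
\]
Equivalently, its edges are the bonds whose correction has positive nuclear norm.
\end{definition}

\section{Objective Function}
\label{sec:objective}

For a fixed $\beta>0$, the objective is $\obj(\theta)=\varepsilon(\theta)+\beta P(\theta)$, with error and penalty
\[
    \varepsilon(\theta)=\|p-TN_\theta\|_2^2,\qquad
    P(\theta)=\frac12\sum_{i<j}\bigl(\|U_{ij}\|_F^2+\|V_{ij}\|_F^2\bigr).
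\]
It is minimized over the local tensors and the bond factors together \cite[Section~4]{source}. The local tensors do not appear in $P$.

\begin{definition}[Optimal Zero-Error FCTN]
\label{def:optimal}
We call $\theta^*$ an \textbf{optimal zero-error FCTN} if $\varepsilon(\theta^*)=0$ and $\obj(\theta^*)\leq\obj(\theta)$ for every $\theta$ with $\varepsilon(\theta)=0$.
\end{definition}

This covers both meanings that optimality at zero error can have in \cite{source}: a global minimizer of $\obj$ whose error is zero, and an exact representation of least penalty, as in Appendix~B of that paper.

\section{Theoretical Framework}
\label{sec:theory}

We keep only the first of the three assumptions of \cite{source}.

\begin{assumption}[Faithfulness]
\label{assum:faithful}
For all pairwise disjoint $X,Y,Z\subseteq V$, the sets $X$ and $Y$ are conditionally independent given $Z$ under $p$ exactly when $Z$ d-separates them in $G$.
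\end{assumption}

\begin{lemma}[Networks Without Corrections]
\label{lem:empty}
Under Assumption~\ref{assum:faithful}, if $TN_\theta=p$ and every correction of $\theta$ is zero, then $G$ has no edges.
\end{lemma}

\begin{proof}
Every bond entry in \eqref{eq:ansatz} equals $1$, so $p(s)=\prod_i f_i(s_i)$, where $f_i$ is the sum of $N^{[i]}$ over its bond indices. Put $z_i=\sum_{s_i}f_i(s_i)$. Then $\prod_i z_i=1$ and the marginal of $V_i$ is $f_i/z_i$, so $p$ is the product of its marginals. By faithfulness, the empty set d-separates every two nodes. Hence no two nodes are adjacent.
\end{proof}

\section{Tensor Network Properties}
\label{sec:tn}

We need a single property of the network, which concerns one bond and its two endpoints.

\begin{lemma}[Bond Shrinking]
\label{lem:shrinking}
If $\theta$ has a nonzero correction $C_{ij}$, then there is an FCTN $\theta'$ with the same $r$ and $K$ such that
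\[
    TN_{\theta'}=TN_\theta\qquad\text{and}\qquad P(\theta')<P(\theta).
\]
\end{lemma}

\begin{proof}
Put $B(t)=J+tC_{ij}$, so that $B(1)=B_{ij}$. A minor that is nonzero at $t=1$ stays nonzero nearby, so we can choose $t\in(0,1)$ with
\begin{equation}
\label{eq:rank}
    \rank B(t)\geq\rank B_{ij}.
\end{equation}
It follows that $B_{ij}=L^\top B(t)R$ for some $r\times r$ matrices $L,R$, not necessarily invertible. Indeed, invertible row and column operations bring any matrix of rank $k$ to the form $\operatorname{diag}(I_k,0)$, and multiplying by a diagonal $0/1$ matrix removes any surplus ones.

Define $\theta'$ by replacing $U_{ij}$ with $tU_{ij}$, applying $L$ to the index $\alpha_{ij}$ of $N^{[i]}$, and applying $R$ to the index $\alpha_{ji}$ of $N^{[j]}$. The new bond matrix is $B(t)$. Fix all indices in \eqref{eq:ansatz} except these two, so that $N^{[i]}$ and $N^{[j]}$ become vectors $x,y\in\mathbb{R}^r$. In the new network the sum over the two indices contributes
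\[
    (Lx)^\top B(t)\,(Ry)=x^\top B_{ij}\,y,
\]
just as in the old one. Hence the output is unchanged. The penalty falls by $\frac12(1-t^2)\|U_{ij}\|_F^2$, which is positive because $C_{ij}\neq0$.
\end{proof}

\section{Exact Recovery (Zero Error)}
\label{sec:exact}

\begin{theorem}[Exact Recovery]
\label{th:exact}
Under Assumption~\ref{assum:faithful}, every optimal zero-error FCTN $\theta^*$ satisfies
\[
    \Eeff(\theta^*)=E^m.
\]
Moreover, both sides are empty.
\end{theorem}

\begin{proof}
If $\theta^*$ had a nonzero correction, Lemma~\ref{lem:shrinking} would give a zero-error network with a smaller objective. So $\Eeff(\theta^*)=\varnothing$. By Lemma~\ref{lem:empty}, $G$ has no edges, and therefore $E^m=\varnothing$.
\end{proof}

This completes the proof of the theorem of \cite{source}. We can also say exactly when the optimum it describes exists.

\begin{corollary}[Existence of an Optimum]
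\label{cor:existence}
Under Assumption~\ref{assum:faithful}, an optimal zero-error FCTN exists if and only if $G$ has no edges.
\end{corollary}

\begin{proof}
Necessity was just shown. If $G$ has no edges, each variable is independent of the set of all the others, so $p$ is the product of its marginals $p_i$. Taking all bond factors zero and $N^{[i]}(s_i,\cdot)\equiv p_i(s_i)/r^{m-1}$ gives $\obj=0$.
\end{proof}

\begin{remark}[Restricted Local Tensors]
\label{rem:restricted}
Tucker constraints on the local tensors are suggested in \cite{source} as a way to prevent implicit rerouting. Applying a matrix to one index of a tensor raises none of its Tucker ranks, so the proof of Theorem~\ref{th:exact} is unchanged when those ranks are bounded.

For a global minimizer $\theta^*$ of $\obj$ whose error is zero, the theorem holds under \emph{any} restriction on the local tensors. Leave them fixed and multiply all bond factors by $1-h$. The output is a polynomial in $h$ that equals $p$ at $h=0$, so the error is $O(h^2)$ and the objective changes by
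\[
    -2\beta P(\theta^*)\,h+O(h^2).
\]
Minimality forces $P(\theta^*)=0$, and Lemma~\ref{lem:empty} applies as before.
\end{remark}

\section{Approximate Recovery ($\varepsilon>0$)}
\label{sec:approx}

Lemma~\ref{lem:shrinking} makes no reference to $p$, so it also applies at nonzero error.

\begin{proposition}[Minimizers at Any Error]
\label{prop:approx}
For every distribution $p$ and every $\beta>0$:
\begin{enumerate}
    \item every minimizer of $\obj$ has an effective graph without edges;
    \item $\inf_\theta\obj(\theta)=\inf_\theta\varepsilon(\theta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (1) is immediate from Lemma~\ref{lem:shrinking}. For part (2), a minor of $B(t)$ that is nonzero at $t=1$ is a nonzero polynomial in $t$. Thus \eqref{eq:rank} holds for all but finitely many $t$, and so for all small $t>0$. Apply the construction of Lemma~\ref{lem:shrinking} to each bond in turn, now obtaining $B(t)$ by multiplying both factors by $\sqrt t$. The output is preserved and the penalty becomes $tP(\theta)$. Letting $t\to0$ gives $\inf\obj\leq\varepsilon(\theta)$ for every $\theta$. The reverse inequality follows from $P\geq0$.
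\end{proof}

Suppose that $p$ is faithful to a DAG with at least one edge. By part (1), the inclusion $E^m\subseteq\Eeff$ sought in \cite[Section~8]{source} holds at no minimizer. If $p$ also has an exact representation, then $\inf\obj=0$ by part (2), and Corollary~\ref{cor:existence} shows that $\obj$ has no minimizer at all.

\begin{remark}[Two Binary Variables]
Take $m=r=2$, $K=1$, $u=(1,-1)^\top$ and $0<\rho<1$. The distribution with matrix $p=\frac14(J+\rho\,uu^\top)$ is positive and faithful to $V_1\to V_2$. For $t>0$ set
\[
    U_{12}=V_{12}=\sqrt t\,u,\qquad
    N^{[1]}=N^{[2]}=N=\tfrac14\bigl(J+\sqrt{\rho/t}\;uu^\top\bigr).
\]
Since $Ju=0$, $J^2=2J$ and $u^\top u=2$, the output is $N(J+t\,uu^\top)N^\top=p$. The penalty is $2t$. It tends to zero with $t$, while the local tensors diverge.
\end{remark}

\section{Limitations and Discussion}
\label{sec:discussion}

\paragraph{Theoretical scope.}
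By Corollary~\ref{cor:existence}, the Exact Recovery theorem does not guarantee the recovery of any graph with an edge. This is a property of the statement, however it is proved. A guarantee for such graphs would need a different formulation. One candidate is to normalize the local tensors and impose exact reconstruction as a constraint. We make no claim about that problem.

\paragraph{Numerical evidence.}
The experiments in \cite[Section~9]{source} return correct nonempty graphs after a fixed number of gradient steps. By Proposition~\ref{prop:approx}, those networks are not global minimizers. Our results concern minimizers and leave open why these runs find the right graph.

\paragraph{Relation to existing work.}
The model and the recovery statement are due to Troyano Olivas et al.\ \cite{source}. They note that bond matrices can be absorbed into local tensors (Section~3.4), and that in practice the penalty prevents exact reconstruction (Appendix~B), without drawing the consequences above. Moving matrices between a bond and its endpoints is standard in the tensor network literature; see Evenbly \cite{evenbly}.

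The closest precedent for our argument is Cohen and Leplat \cite[Proposition~1]{cohen}. They show that if one factor of a scale-invariant model is unpenalized, then homogeneous penalties on the others leave the infimum unchanged, and the infimum is attained only in degenerate cases. Roald et al.\ \cite[Section~4.7.1]{roald} describe the same effect. That rescaling does not apply directly here, since $J+tC_{ij}$ is in general not a multiple of $J+C_{ij}$. The rank inequality \eqref{eq:rank} takes its place. The first-order argument in Remark~\ref{rem:restricted} is the familiar reason why ridge and lasso estimates do not fit nonzero data exactly. The structure search of Zheng et al.\ \cite{svdinstn} also places penalized matrices on the bonds of an FCTN, but it penalizes the local tensors too, so the adjustment in Lemma~\ref{lem:shrinking} is not free there.

\section{Conclusions}
\label{sec:conclusions}

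The Exact Recovery theorem follows from faithfulness and the fact that a small perturbation cannot lower the rank of a matrix. No information-theoretic or rerouting argument is needed. The same proof shows that zero-error optima exist only for independent variables. It remains to find a version of the objective whose minimizers exist and recover moral graphs with edges.

\end{document}
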